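# Sharp generalization bounds for hard thresholding of DNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitas, Davies and Vandergheynst bounded the generalization error of a hard thresholded network on a $k$-dimensional manifold by a term of order $(\gamma-\epsilon)^{-k/2}m^{-1/2}$. Here $\gamma$ is the margin before pruning, $\epsilon$ is the normalized pruning error and $m$ is the sample size. We determine the true worst-case order. For every bounded input space it equals, up to absolute constants and truncation at one,
$$\sqrt{\frac{\mathcal P(2\gamma)}{m}}+\frac{\mathcal P\big((\gamma-\epsilon)/\kappa\big)}{m},$$
where $\mathcal P$ is the packing number of the input space and $\kappa\ge1$ bounds the factor by which thresholding enlarges the spectral norm. Pruning therefore leaves the $m^{-1/2}$ term unchanged and enters only at order $1/m$, even with noisy labels. The factor $\kappa$ is absent from the earlier single-layer bound, and a three-layer example shows that the bound fails without it. For the pruning of all layers we find the exact worst-case loss of margin, in which the arcsines of the relative layer perturbations add.

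## 1 Introduction

Trained deep neural networks (DNNs) are often too large for the devices on which they are meant to run. The simplest remedy is hard thresholding, which deletes every weight of small magnitude [2]. Methods such as Net-Trim [3] and FeTa [1] instead look for a sparse layer that reproduces the original layer on the training set. In both cases the damage is measured on training data, and one would like to know what it implies for unseen data.

Pitas, Davies and Vandergheynst [1] studied this question in the robustness framework of Xu and Mannor [4] and Sokolić et al. [5]. Consider data with $N_y$ classes on a $C_M$-regular $k$-dimensional manifold. Their main result, Theorem 5.1 of [1], states that the generalization error (GE) of the pruned classifier $g_2$ satisfies, with probability $1-\delta$,
$$\mathrm{GE}(g_2)\le Q+\sqrt{\frac{2\ln(1/\delta)}{m}},\qquad Q=\sqrt{\frac{2\ln 2\cdot N_y}{m}\Big(\frac{2C_M}{\gamma-\epsilon}\Big)^{k}} .\tag{1}$$
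Their Theorem 5.2 treats all layers at once, using the perturbation lemma of Neyshabur et al. [6].

The robustness framework has since been sharpened. Kawaguchi et al. [7, Theorem 1] replace the number of cells in a cover by the number of occupied cells, up to a logarithm. Applied to a pruned network, their bound still contains the square root of a count taken at the scale of the *pruned* margin. The same is true of the bounds of Gottlieb et al. [8] for Lipschitz classifiers, whose faster rate requires zero training error. Compression bounds [9, 10, 11] depend on parameter counts or further properties of the weights, and are not comparable with (1).

Several earlier ideas are used below. Suzuki et al. [12] observed, for compressible networks, that the difference between a network and its compression can be controlled at a fast rate. Maurer [13] bounded the missing mass in a metric space by a martingale argument, which we extend. Goujon [14] proved that ReLU networks with spectral norms at most one approximate all 1-Lipschitz maps. Our lower bounds use a finite, bias-free counterpart of that fact, which we prove directly. Egashira et al. [15] attack language models by cancelling large weights with small ones that pruning will remove, and Lemma 2.2 is an exact version of this idea that preserves spectral norms.

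### 1.1 Contributions

- We prove that pruning affects the GE only through a term of order $1/m$ (Theorem 3.1). If the spectral norm does not grow, the part of the bound that depends on pruning drops from $Q$ to $8Q^2/N_y$. The bound uses packing numbers of the training set, does not depend on the number of classes, and allows large pruning errors on some samples.
- For the pruning of all layers we replace the perturbation lemma of [6] by a sharp angular estimate (Theorem 3.2).
- We prove lower bounds that match up to absolute constants, using hard thresholded ReLU networks (Theorem 4.1). For one layer they hold on every bounded input space. For all layers they hold on every set of non-negative inputs of equal norm.
- We show that (1) is false in general (Proposition 4.2). Thresholding a layer of width $n$ costs a factor of order $n^{k/2}$ in the worst case, and only in the $1/m$ term (Corollary 4.3).

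### 1.2 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\rho(x)=\max(0,x)$ for the rectifier, and $[m]=\{1,\dots,m\}$. The all-ones matrix is $J$, and $u_n=(1,\dots,1)^T/\sqrt n\in\mathbb R^n$.

The packing number $\mathcal P(\mathcal A,s)$ is the largest number of points of $\mathcal A$ whose pairwise distances all exceed $s$. We write $\mathcal P_m(s)$ for the packing number of the training inputs. As in [1], a set $\mathcal X$ is a $C_M$-regular $k$-dimensional manifold if it can be covered by $(C_M/s)^k$ balls of radius $s$, for each $s\le C_M$. In that case $\mathcal P(\mathcal X,s)\le(2C_M/s)^k$ for $s\le 2C_M$.

## 2 Hard Thresholding

The training set consists of $m$ independent samples $(x_j,y_j)$ from a distribution $P$ on $\mathcal X\times[N_y]$, where $\mathcal X\subseteq\mathbb R^N$. For a classifier $g$, which may depend on the training set,
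$$\mathrm{GE}(g)=\Big|P(g(x)\ne y)-\frac1m\sum_{j=1}^m\mathbf 1[g(x_j)\ne y_j]\Big|.$$
A network is a composition $f=f_L\circ\dots\circ f_1$, with $f_i(z)=\rho(W_iz)$ for $i<L$ and $f_L(z)=W_Lz$. It predicts the index of its largest output, with a fixed rule for ties. Biases are present only where we say so. We write $f^1,g_1$ for the unpruned network and its classifier, $f^2,g_2$ for the pruned ones, and $\Lambda=\prod_i\|W_i\|$.

Hard thresholding replaces $W$ by $\mathrm{HT}_t(W)$, in which all entries of magnitude at most $t$ are set to zero. This can increase the spectral norm.

**Proposition 2.1.** *If $W\neq0$ has at most $n$ rows, then*
$$\frac{\|\mathrm{HT}_t(W)\|}{\|W\|}\le\min\Big\{\frac{1+\sqrt n}{2},\ \frac{\|W\|}{t}\Big\}.$$
*For $\nu=2^j-1\ge7$ there are a $\nu\times\nu$ matrix $V$ and a threshold $t$ such that $\|V\|=1$, $Vu_\nu=0$, $\mathrm{HT}_t(V)u_\nu=\kappa_\nu u_\nu$ and $\|\mathrm{HT}_t(V)\|=\kappa_\nu$, where $\kappa_\nu=\frac{\nu-1}{2\nu}\sqrt{\nu+1}$.*

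*Proof.* We have $\mathrm{HT}_t(W)=(W+W')/2$, where $W'$ differs from $W$ only in signs. Also $\|W'\|\le\|W\|_F\le\sqrt n\|W\|$. This gives the first bound.

The second uses an argument familiar from covariance thresholding [16]. A surviving entry $w$ satisfies $|w|\le w^2/t$. Hence every row and column of $\mathrm{HT}_t(W)$ has $l_1$ norm at most $\|W\|^2/t$, and Schur's test applies.

For the example, index rows and columns by the nonzero vectors of $\mathbb F_2^j$. Put $A_{ab}=1$ if $a\cdot b=0$, and $A_{ab}=0$ otherwise. This symmetric matrix has row sums $(\nu-1)/2$ and satisfies $A^2=\frac{\nu+1}4I+\frac{\nu-3}4J$. Thus
$$V=\frac2{\sqrt{\nu+1}}\Big(A-\frac{\nu-1}{2\nu}J\Big)$$
has norm one and annihilates $u_\nu$. Its positive entries are larger in magnitude than its negative ones. A threshold between the two magnitudes leaves $\frac{\sqrt{\nu+1}}{\nu}A$. ∎

If a layer may be widened, hard thresholding can imitate any change of its weights.

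**Lemma 2.2.** *Let $W\ne U$ be nonzero matrices of the same size. For every sufficiently large prime $q$, with $n=q^2+q+1$ and $t=q^{-3/2}$, there is a matrix $\tilde W$ such that $\tilde U=\mathrm{HT}_t(\tilde W)$ satisfies*
$$\tilde W(z\otimes u_n)=Wz\otimes u_n,\qquad \tilde U(z\otimes u_n)=Uz\otimes u_n\qquad\text{for all }z,$$
*and $\|\tilde W\|=\|W\|$, $\|\tilde U\|=\|U\|$, $\|\tilde U-\tilde W\|=\|U-W\|$.*

*Proof.* Let $A$ be the incidence matrix of the projective plane of order $q$. Its row and column sums are $q+1$, and $A^TA=qI+J$. Set
$$\tilde W=U\otimes\frac{A}{q+1}+(W-U)\otimes\frac{J-A}{q^2}.$$
The two summands have disjoint supports. Their nonzero entries are of order $q^{-1}$ and $q^{-2}$ respectively, so $\tilde U$ is the first summand when $q$ is large.

Both $A/(q+1)$ and $(J-A)/q^2$ are doubly stochastic. They therefore fix $u_n$ and preserve $u_n^\perp$, and on $u_n^\perp$ their norms are at most $q^{-1/2}$. So $\tilde W$, $\tilde U$ and $\tilde U-\tilde W$ are orthogonal direct sums of $W$, $U$ and $U-W$ with blocks of norm $O(q^{-1/2})$. ∎

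Since $\rho(z\otimes u_n)=\rho(z)\otimes u_n$, the lemma can be applied inside a network, with one $q$, to any run of consecutive hidden layers. Replace the matrix $V$ just before the run by $V\otimes u_n$, and the matrix $V'$ just after it by $V'\otimes u_n^T$. This changes neither $f^1$, nor $f^2$, nor any spectral norm or layer error. For large $q$, the threshold $q^{-3/2}$ removes no weight outside the run.

## 3 Generalization Error

We use the score and the margin of [5, 1].

**Definition 3.1** (Score). The score of the unpruned network at $x$ is
$$o(x)=\min_{c\ne g_1(x)}\frac{f^1(x)_{g_1(x)}-f^1(x)_c}{\sqrt2}.$$

In [1] the factor $\sqrt2$ is printed in the numerator. The proofs there treat the corresponding linear functional as a unit vector, which is the normalization used here. By the Cauchy–Schwarz inequality,
$$\|v-f^1(x)\|<o(x)\quad\Longrightarrow\quad v\text{ has its unique largest coordinate at }g_1(x).\tag{2}$$

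**Definition 3.2** (Margin). The unpruned network has margin $\gamma>0$ if $o(x_j)>\gamma\Lambda$ for all $j\in[m]$.

The labels play no part in this definition, so the training error can be arbitrary. Throughout this section $m\ge6$, $\delta\in(0,1)$ and
$$B=2\sqrt{\frac{\ln(6/\delta)}{m}}+\frac{13\ln(6m/\delta)}{m}.$$
Our main result concerns one pruned layer.

**Theorem 3.1.** *With probability at least $1-\delta$, the following holds simultaneously for all networks, with or without biases, and all values of the parameters.*

*Let $g_1$ have margin $\gamma$. Let $g_2$ be obtained by replacing $W_{i_\star}$ with a matrix $U$, for instance $\mathrm{HT}_t(W_{i_\star})$, and let $\kappa\ge\max\{1,\|U\|/\|W_{i_\star}\|\}$. Suppose that the output of layer $i_\star$ moves by at most $C_1$ on all but at most $b$ training samples, and that*
$$\epsilon:=C_1\frac{\prod_{i>i_\star}\|W_i\|}{\prod_i\|W_i\|}<\gamma .$$
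*Then, with $r=(\gamma-\epsilon)/\kappa$,*
$$\mathrm{GE}(g_2)\le\frac94\sqrt{\frac{\mathcal P_m(2\gamma)}{m}}+\frac{11\,\mathcal P_m(r)+7b}{m}+B,\tag{3}$$
$$P\big(g_2(x)\ne g_1(x)\big)\le\frac{6\,\mathcal P_m(r)+3b+7\ln(6m/\delta)}{m}.\tag{4}$$

The proof is in Appendix A. It rests on a separation of two scales. The pruned classifier repeats the training predictions of $g_1$, so it can fit label noise only at the coarse scale $2\gamma$. The fine scale $r$ matters only through the probability that a test point has no training point within distance $r$, and this probability is of order $\mathcal P_m(r)/m$.

In the setting of [1] we have $b=0$, and $\mathcal X$ is a $C_M$-regular $k$-dimensional manifold with $\gamma\le C_M$. With $Q$ as in (1), inequality (3) gives
$$\begin{aligned}\mathrm{GE}(g_2)&\le\frac94\sqrt{\frac{(C_M/\gamma)^k}{m}}+\frac{11}{m}\Big(\frac{2\kappa C_M}{\gamma-\epsilon}\Big)^k+B\\&\le\frac{2}{\sqrt{N_y}}\Big(\frac{\gamma-\epsilon}{2\gamma}\Big)^{k/2}Q+\frac{8\kappa^k}{N_y}\,Q^2+B.\end{aligned}$$
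By comparison, applying [5] to the pruned network with its certified margin $r$ gives the leading term $\kappa^{k/2}Q$. Theorem 1 of [7], with cells of diameter $r$, gives at least $\sqrt{\mathcal P_m(r)/m}$. For example, take uniform data on $[0,1]^k$, a fixed $\gamma$, and $r=m^{-1/(2k)}$. Those bounds are then of order at least $m^{-1/4}$, while (3) is of order $m^{-1/2}$.

The parameter $b$ keeps the theorem useful when the largest layer error exceeds what the margin can absorb. Net-Trim and FeTa control the mean squared layer error. If that error is $\bar C^2$, Markov's inequality allows $b=m\bar C^2/C_1^2$ for any $C_1>0$.

We next prune all layers. Write $U_i=W_i+H_i$ for the pruned matrices and $\eta_i=\|H_i\|/\|W_i\|$.

**Theorem 3.2.** *With probability at least $1-\delta$, the following holds simultaneously for all networks without biases and all values of the parameters. Suppose that $g_1$ has margin $\gamma$, that $\|x_j\|\le D$ for all $j$, that every $\eta_i<1$, and that*
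$$\Theta:=\sum_i\arcsin\eta_i\ <\ \Gamma:=\arcsin(\gamma/D).$$
*Then (3) and (4) hold with $b=0$ and $r=D\sin(\Gamma-\Theta)$. If every point of $\mathcal X$ has norm $D$, they hold with the larger radius $r=2D\sin\frac{\Gamma-\Theta}2$.*

The proof is in Appendix B. The hypothesis on $\Theta$ holds whenever $D\sum_i\eta_i<\gamma$, because then $\Theta\le\arcsin\sum_i\eta_i$. In that case
$$r\ \ge\ D\sin\Gamma-D\sin\Theta\ \ge\ \gamma-D\sum_i\eta_i .$$
The lemma of [6] requires $\eta_i\le1/L$ and gives a margin loss of $eD\sum_i\eta_i$, which appears in [1] as $eD^2\sum_i\eta_i$. Theorem 3.2 removes that requirement and the factor $e$, and it moves the margin loss into the $1/m$ term.

## 4 Lower Bounds on Generalization Error

Both theorems are optimal. In this section a *rule* assigns to each training set a two-class ReLU network and a hard thresholded version of it.

**Theorem 4.1.** *Let $m\ge1$ and consider either of the following settings.*

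*(a) The set $\mathcal X$ is nonempty and bounded, $0\le\epsilon<\gamma$, $\kappa\ge1$ and $r=(\gamma-\epsilon)/\kappa$. Rules must satisfy the hypotheses of Theorem 3.1 with these parameters and $b=0$. They may use a bias in the first layer.*

*(b) The set $\mathcal X$ is nonempty and consists of non-negative vectors of norm $D$, and $0<\gamma<D$. Numbers $\eta_1,\dots,\eta_{L'}\in(0,1)$ with $L'\geq1$ and $\Theta<\Gamma$ are given, and $r=2D\sin\frac{\Gamma-\Theta}2$. Rules must return networks with margin $\gamma$ and no biases. Thresholding may change at most $L'$ layers, by relative amounts at most $\eta_1,\dots,\eta_{L'}$.*

*In each setting there are a distribution and a rule such that*
$$\mathbb E\,\mathrm{GE}(g_2)\ge\frac1{12}\min\Big\{1,\ \sqrt{\frac{\mathcal P(\mathcal X,2\gamma)}{m}}+\frac{\mathcal P(\mathcal X,r)}{m}\Big\}.\tag{5}$$
*There are also a distribution and a rule for which $g_1$ has zero test error, $g_2$ has zero training error, and*
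$$\mathbb E\,P(g_2(x)\ne y)\ge\frac14\min\Big\{1,\ \frac{\mathcal P(\mathcal X,r)-1}{m}\Big\}.\tag{6}$$
*Finally, suppose in (a) that $\mathcal X$ is infinite with diameter greater than $2r$, and that $b\in[m]$ exceptional samples are allowed. Then $\mathbb E\,\mathrm{GE}(g_2)\ge b/(8m)$ for some distribution and rule.*

The proof is in Appendix C. Integrating (3) over $\delta$ bounds $\mathbb E\,\mathrm{GE}(g_2)$ by an absolute multiple of the right side of (5). Indeed $B$ contributes $O(m^{-1/2})$, and packing numbers are at least one. The upper and lower bounds use the same radii, so no factor exponential in $k$ separates them. Inequalities (4) and (6) also give a worst-case form of the prediction in [1] that data of higher intrinsic dimension make networks less robust to pruning.

The need for $\kappa$ can be seen with three layers and no biases.

**Proposition 4.2.** *Let $\mathcal X=\{1\}\times[0,1]$, so that $k=C_M=1$. For every $m$ there are a distribution and a rule with the following property. On every training set, the rule returns a three-layer network without biases that has margin $1/2$, and thresholding its second layer gives $C_1=0$ and $\mathrm{GE}(g_2)\ge0.99$.*

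*Proof.* Let $M=100m$, and let $P$ be uniform on the points $(1,l/M)$, $l\in[M]$, all with label 1. The first layer maps $(s_0,s)$ to $\rho(s_0)$ and the $M$ numbers $\frac1M\rho(s-\frac lMs_0)$, $0\le l<M$. Its squared Frobenius norm is at most $1+2/M<2$.

The values of the last $M$ units at the $M$ support points form an invertible triangular matrix. So some linear combination of these units, with coefficient vector $c$, equals $0$ at the training inputs and $2$ at the other support points. Take
$$W_2=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad U=\begin{pmatrix}1&0\\0&c^T\end{pmatrix},\qquad W_3=I_2,$$
and use Lemma 2.2 to obtain $U$ from $W_2$ by hard thresholding.

Then $f^1=(1,0)$ on $\mathcal X$, so the score is $1/\sqrt2>\Lambda/2$. The second layer's output is unchanged on the training set. At every other support point $f^2=(1,2)$, and these points have mass at least $0.99$. ∎

Here the right side of (1) tends to zero with $m$, under either normalization of the score. So Theorem 5.1 of [1] does not hold as stated. Its proof bounds the layer error at a point of the decision boundary by $C_1$, whereas $C_1$ controls only training points.

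Combining our theorems with Proposition 2.1 gives the cost of thresholding in terms of the width.

**Corollary 4.3.** *Let $\mathcal X=[0,1]^k$, $0\le\epsilon<\gamma\le1$, $n\ge8$ and $m\ge6$. Consider networks with biases and margin $\gamma$, in which one layer of size at most $n\times n$ is hard thresholded with normalized error at most $\epsilon$ on every training sample. Up to factors depending only on $k$, the supremum of $\mathbb E\,\mathrm{GE}(g_2)$ over distributions and rules is*
$$\min\Big\{1,\ \frac{\gamma^{-k/2}}{\sqrt m}+\frac{n^{k/2}(\gamma-\epsilon)^{-k}}{m}\Big\}.$$

The proof is at the end of Appendix C.

## 5 Conclusion

The worst-case generalization error of a hard thresholded network has two parts. The first decays like $m^{-1/2}$ and depends only on the unpruned margin. The second decays like $1/m$ and carries the whole effect of pruning, including the growth of the spectral norm.

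Our lower bounds allow arbitrary learning rules and arbitrarily large unpruned layers, as do the bounds of [1]. They leave room for better estimates at a fixed depth or for a particular training algorithm.

## Appendix

### A. Proof of Theorem 3.1

We first bound the mass that lies far from a subset of the sample. We then recall a bound for fixed partitions. We combine the two into a statement about arbitrary classifiers, and finally specialize to networks.

For a set $T$ of sample indices, let
$$\mu(T,r)=P\big(\|x-x_j\|>r\text{ for all }j\in T\big).$$
The next lemma extends the martingale argument of [13] to all subsets and all radii at once. Averaging over the possible decisions is in the spirit of the experts construction of [17].

**Lemma A.1.** *Let $x_1,\dots,x_n$ be independent inputs drawn from $P$, with $n\ge3$. With probability at least $1-\delta'$, for all $r\ge0$ and all $T\subseteq[n]$,*
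$$n\,\mu(T,r)\le2.68\big(\mathcal P(\{x_1,\dots,x_n\},r)+n-|T|\big)+1.59\ln(n^2/\delta')+2 .$$

*Proof.* First fix $r$, and consider $n'$ independent inputs and a vector $\xi\in\{0,1\}^{n'}$. Scan the inputs in order, starting with no centres. Put $I_j=1$ if $x_j$ is farther than $r$ from all current centres, and $I_j=0$ otherwise. Make $x_j$ a centre if $I_j=\xi_j=1$. Let $\mu_j$ be the mass farther than $r$ from all centres after step $j$. Let $F=\sum_jI_j$ and $c=1-1/e$.

For fixed $\xi$,
$$\mathbb E[e^{-I_j}\mid x_1,\dots,x_{j-1}]=1-c\mu_{j-1}\le e^{-c\mu_{j-1}}.$$
Hence $\mathbb E\exp(c\sum_j\mu_{j-1}-F)\le1$. The sequence $\mu_j$ is non-increasing, so $\mathbb E\exp(cn'\mu_{n'}-F)\le1$. Now average over uniformly random $\xi$ and apply Markov's inequality. With probability at least $1-\delta''$ over the inputs,
$$\mathbb E_\xi\exp(cn'\mu_{n'}-F)\le1/\delta''.$$

Given $T\subseteq[n']$, consider the scan in which $\xi$ is the indicator of $T$, and let $F_T$ be its value of $F$. Its centres have indices in $T$ and pairwise distances greater than $r$. Therefore $\mu(T,r)\le\mu_{n'}$, and $F_T$ is at most the packing number of the inputs plus $n'-|T|$. Every $\xi$ that agrees with this one at the $F_T$ indices with $I_j=1$ produces the same scan, and such vectors have probability $2^{-F_T}$. It follows that, for all $T$,
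$$c\,n'\mu(T,r)\le(1+\ln2)F_T+\ln(1/\delta'').\tag{7}$$

To make the bound uniform in $r$, take each pair $i\le j$ in $[n]$ and condition on $x_i,x_j$. Apply (7) to the remaining $n'\ge n-2$ inputs, with radius $r_{ij}=\|x_i-x_j\|$ and $\delta''=\delta'/n^2$, and take a union bound.

For arbitrary $r\geq0$, let $r_{ij}$ be the largest of these radii that does not exceed $r$. The full sample has the same packing number at $r_{ij}$ as at $r$, and $\mu(T,r)\le\mu(T\setminus\{i,j\},r_{ij})$. The lemma follows from $(1+\ln2)/c<2.68$, $1/c<1.59$ and $n\mu\le n'\mu+2$. ∎

Write $\ell(h)=P(h(x)\ne y)$.

**Lemma A.2.** *Fix a partition of $\mathcal X$ into $q$ cells and draw $n$ independent samples. With probability at least $1-2^{-q}\delta'$, every classifier $h$ that is constant on the cells has empirical error within*
$$1.59\sqrt{q/n}+\sqrt{\ln(1/\delta')/(2n)}$$
*of $\ell(h)$.*

*Proof.* Let $P_n$ be the empirical measure. The largest deviation over $h$ is at most
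$$\sum_{\text{cells }\mathcal A}\Big(\sum_y\big[(P_n-P)(\mathcal A\times\{y\})\big]^2\Big)^{1/2}.$$
By Jensen's inequality its expectation is at most $\sum_{\mathcal A}\sqrt{P(x\in\mathcal A)/n}\le\sqrt{q/n}$.

Changing one sample moves the largest deviation by at most $1/n$. By McDiarmid's inequality [18], it exceeds its mean by $s$ with probability at most $e^{-2ns^2}$. Take $s^2=(q\ln2+\ln(1/\delta'))/(2n)$ and use $1+\sqrt{(\ln2)/2}<1.59$. ∎

**Theorem A.3.** *With probability at least $1-\delta$, inequalities (3) and (4) hold for all classifiers $g_1,g_2$, all $0\le r\le2\gamma$, and all $T\subseteq[m]$ with $m-|T|\le b$, provided that:*

1. *$g_1(x_i)=g_1(x_j)$ whenever $i,j\in[m]$ and $\|x_i-x_j\|\le2\gamma$;*
2. *$g_1(x)=g_1(x_j)$ whenever $j\in[m]$, $x\in\mathcal X$ and $\|x-x_j\|\le r$;*
3. *$g_2(x)=g_1(x_j)$ whenever $j\in T$, $x\in\mathcal X$ and $\|x-x_j\|\le r$.*

*Proof.* Split $[m]$ into fixed halves $S_1,S_2$ of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Put $\delta'=\delta/6$. For $a\in\{1,2\}$, let $a'$ be the other index, let $\ell_{a'}$ be the empirical error on $S_{a'}$, and put $s_{a'}=\sqrt{\ln(1/\delta')/(2m_{a'})}$. Let $\pi_a(x)$ be the input of $S_a$ nearest to $x$, with ties broken by index, and let $d_a(x)=\|x-\pi_a(x)\|$.

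For $R\ge0$, join two inputs of $S_a$ when their distance is at most $R$. Partition $\mathcal X$ according to the connected component that contains $\pi_a(x)$. Points in different components are more than $R$ apart, so there are at most $\mathcal P_m(R)$ cells. These partitions depend only on $S_a$ and are nested as $R$ varies. Hence at most one of them has exactly $q$ cells, for each $q\geq1$.

For each $a$, each of the following events has probability at least $1-\delta'$.

- (E1) The conclusion of Lemma A.1 holds for $S_a$.
- (E2) The conclusion of Lemma A.2 holds on the sample $S_{a'}$ for all the partitions just defined. To see this, condition on $S_a$ and sum $2^{-q}\delta'$ over $q$.
- (E3) For every $R$, the fraction of $j\in S_{a'}$ with $d_a(x_j)>R$ is at most $P(d_a(x)>R)+s_{a'}$.

Event (E3) follows, conditionally on $S_a$, from the one-sided Dvoretzky–Kiefer–Wolfowitz inequality [19]. That inequality bounds by $e^{-2ns^2}$ the probability that an empirical distribution function of $n$ points falls more than $s$ below the true one somewhere, provided $e^{-2ns^2}\le1/2$.

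Assume that all six events hold, and let $g_1,g_2,r,\gamma,T$ satisfy the hypotheses. Put $\mu_a=\mu(T\cap S_a,r)$, $b_a=|S_a\setminus T|$ and $\lambda=\ln(6m/\delta)$. We have $\ln(m_a^2/\delta')\le2\lambda-\ln6$ and $\lambda\ge\ln36$. So (E1), together with $\mu_a\leq1$, gives
$$(m_a+1)\mu_a\le2.68\big(\mathcal P_m(r)+b_a\big)+3.25\lambda .\tag{8}$$

Define $h_a(x)=g_1(\pi_a(x))$. Suppose $x\in\mathcal X$ is within $r$ of some $x_j$ with $j\in T\cap S_a$. Then $x$ is also within $r$ of $\pi_a(x)$, and conditions 2 and 3 give $h_a(x)=g_1(x)=g_2(x)$. Consequently
$$P(g_2\ne g_1)\le\mu_a,\qquad|\ell(g_2)-\ell(h_a)|\le\mu_a .\tag{9}$$
Multiply the first inequality by $m_a$, sum over $a$, and use (8). This proves (4).

By condition 1, $h_a$ is constant on the cells of the partition with $R=2\gamma$. Thus (E2) gives
$$|\ell(h_a)-\ell_{a'}(h_a)|\le1.59\sqrt{\mathcal P_m(2\gamma)/m_{a'}}+s_{a'} .\tag{10}$$
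If $j\in T\cap S_{a'}$ and $d_a(x_j)\le2\gamma$, conditions 3 and 1 give $g_2(x_j)=g_1(x_j)=h_a(x_j)$. Also $P(d_a(x)>2\gamma)\le\mu_a$, because $r\le2\gamma$. So (E3) gives
$$|\ell_{a'}(h_a)-\ell_{a'}(g_2)|\le b_{a'}/m_{a'}+\mu_a+s_{a'} .\tag{11}$$

Add (10), (11) and the second inequality of (9). Multiply by $m_{a'}/m$ and sum over $a$. Using $m_{a'}\le m_a+1$, $\sqrt{m_1}+\sqrt{m_2}\le\sqrt{2m}$ and (8), we obtain
$$\mathrm{GE}(g_2)\le1.59\sqrt{\frac{2\mathcal P_m(2\gamma)}m}+2\sqrt{\frac{\ln(6/\delta)}m}+\frac{10.72\,\mathcal P_m(r)+6.36\,b+13\lambda}{m}.$$
Since $1.59\sqrt2<9/4$, this proves (3). ∎

We now prove Theorem 3.1. The map $f^1$ is $\Lambda$-Lipschitz on $\mathbb R^N$. By (2), $g_1$ is therefore constant on the closed ball of radius $\gamma$ about each training input. This gives condition 2, since $r\le\gamma$. It also gives condition 1, by considering the midpoint of $x_i$ and $x_j$.

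Let $T$ index the samples whose layer error is at most $C_1$. The map $f^2$ is $\kappa\Lambda$-Lipschitz. For $j\in T$ and $\|x-x_j\|\le r$,
$$\|f^2(x)-f^1(x_j)\|\le\|f^2(x)-f^2(x_j)\|+\|f^2(x_j)-f^1(x_j)\|\le\kappa\Lambda r+\epsilon\Lambda=\gamma\Lambda<o(x_j).$$
Condition 3 follows from (2), and Theorem A.3 applies. ∎

### B. Proof of Theorem 3.2

Multiplying the output by a positive number does not change a prediction. We therefore measure the distance from the unpruned activation to the ray through the pruned one. Write $d(z,z')=\min_{c\ge0}\|z-cz'\|$.

**Lemma B.1.** *Consider networks without biases. Let $\|x'\|\le D$ and $d(x',x)\le D\sin\theta$, where $\theta\ge0$ and $\theta+\Theta<\pi/2$. Then*
$$d\big(f^1(x'),f^2(x)\big)\le\Lambda D\sin(\theta+\Theta).$$

*Proof.* By positive homogeneity we may divide $W_i$ and $U_i$ by $\|W_i\|$, and so assume $\|W_i\|=1$ for all $i$. Every unpruned activation at $x'$ then has norm at most $D$.

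By induction it suffices to treat one layer. Let its matrices be $W$ and $U$, with $\|U-W\|=\sin\beta$. Let its unpruned and pruned inputs be $z$ and $z'$, where $\|z\|\le D$, $d_0:=d(z,z')\le D\sin\theta$ and $\theta+\beta<\pi/2$. We must show that the corresponding distance $d_1$ between the outputs is at most $D\sin(\theta+\beta)$.

The rectifier is 1-Lipschitz and positively homogeneous. So every point $p$ on the ray through $z'$ satisfies
$$d_1\le\|Wz-Up\|\le\|z-p\|+\|p\|\sin\beta .$$
The same holds for the final linear layer. Let $p_0$ be the point of the ray nearest to $z$, and let $a=\|p_0\|$. Then $z-p_0\perp p_0$, so $a^2+d_0^2=\|z\|^2\le D^2$. Write $d_0=D\sin\theta'$ with $0\le\theta'\le\theta$, so that $a\le D\cos\theta'$.

If $d_0\tan\beta\le a$, take $p$ on the segment $[0,p_0]$ at distance $d_0\tan\beta$ from $p_0$. Then
$$d_1\le\frac{d_0}{\cos\beta}+(a-d_0\tan\beta)\sin\beta=d_0\cos\beta+a\sin\beta\le D\sin(\theta'+\beta)\le D\sin(\theta+\beta).$$
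Otherwise take $p=0$. Then
$$d_1\le\sqrt{a^2+d_0^2}\le\frac{d_0}{\cos\beta}\le D\sin(\theta+\beta).$$
The last step uses $\sin\theta=\sin(\theta+\beta)\cos\beta-\cos(\theta+\beta)\sin\beta\le\sin(\theta+\beta)\cos\beta$. ∎

To prove Theorem 3.2, note that $\gamma\Lambda<o(x_j)\le\|f^1(x_j)\|\le\Lambda D$, so $\Gamma<\pi/2$. Put $\theta=\Gamma-\Theta$, and let $x\in\mathcal X$ satisfy $\|x-x_j\|\le r$.

For either choice of $r$ we have $d(x_j,x)\le D\sin\theta$. For $r=D\sin\theta$ this is immediate. For $r=2D\sin(\theta/2)$ on the sphere, the angle between $x$ and $x_j$ is at most $\theta$.

By Lemma B.1, some $c\ge0$ satisfies
$$\|f^1(x_j)-cf^2(x)\|\le\Lambda D\sin\Gamma=\gamma\Lambda<o(x_j).$$
By (2), the vector $cf^2(x)$ has its unique largest coordinate at $g_1(x_j)$. Thus $c>0$ and $g_2(x)=g_1(x_j)$. This is condition 3 of Theorem A.3 with $T=[m]$.

The same argument with no perturbation gives condition 2, and condition 1 was checked in Appendix A. Both radii are at most $2D\sin\Gamma=2\gamma$, so Theorem A.3 applies. ∎

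### C. Proof of Theorem 4.1

We first construct unpruned layers that send finitely many inputs to prescribed positions. We then treat each term of the lower bound separately. The first lemma is the bias-free counterpart of [14] mentioned in the introduction.

**Lemma C.1.** *Let $p_1,\dots,p_M$ be non-negative, pairwise non-proportional vectors, and let $v_1,\dots,v_M$ be non-negative vectors. Suppose that $\Delta_{ij}=\langle p_i,p_j\rangle-\langle v_i,v_j\rangle$ satisfies*
$$\Delta_{ii}>0,\qquad\Delta_{ij}<\sqrt{\Delta_{ii}\Delta_{jj}}\quad(i\ne j).\tag{12}$$
*Then some composition of ReLU layers without biases, each of spectral norm one, maps every $p_i$ to $v_i$.*

*Proof.* Norms at most one suffice. Indeed, one can first append a zero coordinate, replace each matrix $V$ by $V\oplus1$, and finally drop that coordinate.

Let $\mathcal K$ be the convex cone of Gram matrices of $M$-tuples of non-negative vectors. It contains $aa^T$ for every $a\in\{0,1\}^M$, and these matrices span the symmetric matrices. So its interior $\mathcal K^\circ$ is nonempty, and $\mathcal K+\mathcal K^\circ\subseteq\mathcal K^\circ$.

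*Step 1: the effect of one layer.* Suppose the Gram matrices of two tuples satisfy $G\succeq G'$ in the semidefinite order. Then a linear map of norm at most one sends the first tuple to the second.

In particular, suppose $G\succeq G_0+\sum_sa_sa_s^T$, with $G_0\in\mathcal K$ and finitely many $a_s\in\mathbb R^M$. Take non-negative vectors with Gram matrix $G_0$, and append the coordinates $(a_s)_i$ to the $i$-th of them. Map to this tuple and apply $\rho$. One layer thus takes any tuple with Gram matrix $G$ to a tuple with Gram matrix
$$G_0+\sum_s\rho(a_s)\rho(a_s)^T.$$

*Step 2: a decomposition.* We claim that every symmetric matrix $E$ satisfying (12) can be written as
$$E=\sum_{s=0}^M\big(a_sa_s^T-\rho(a_s)\rho(a_s)^T\big).\tag{13}$$
Put $(a_0)_i=-\vartheta\sqrt{E_{ii}}$, so that $\rho(a_0)=0$. For $\vartheta<1$ close to 1, the matrix $E'=E-a_0a_0^T$ has positive diagonal entries and negative off-diagonal entries. For $i\in[M]$ put
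$$(a_i)_i=-\sqrt{E'_{ii}},\qquad(a_i)_j=-\frac{E'_{ij}}{2\sqrt{E'_{ii}}}>0\quad(j\ne i).$$
The term $s=i$ of (13) has entry $E'_{ii}$ at $(i,i)$, entries $E'_{ij}/2$ at $(i,j)$ and $(j,i)$, and zeros elsewhere. These terms sum to $E'$, which proves the claim.

*Step 3: entering the interior.* The functions $w\mapsto\rho(\langle w,p_i\rangle)$ are linearly independent, since only the $i$-th fails to be differentiable at a generic point of $p_i^\perp$. Hence there is a matrix $V$ with $\|V\|\le1$ such that the vectors $\rho(Vp_i)$ have a positive definite Gram matrix $G_V$. By scaling an element of $\mathcal K^\circ$, choose $Z\in\mathcal K^\circ$ with $Z\preceq G_V$.

Let $G_p$ and $G_v$ be the Gram matrices of the $p_i$ and the $v_i$. For $\tau\in(0,1)$, the layer $z\mapsto\rho(\sqrt{1-\tau}\,z,\sqrt\tau\,Vz)$ has norm at most one and produces the Gram matrix $(1-\tau)G_p+\tau G_V$. By Step 1, one more layer produces
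$$G(0):=(1-\tau)G_p+\tau Z\in\mathcal K^\circ.$$
Put $G(1):=G_v+\tau Z\in\mathcal K^\circ$. Choose $\tau$ so small that $E=G(0)-G(1)=\Delta-\tau G_p$ satisfies (12).

*Step 4: following a segment.* Decompose $E$ as in (13). The segment $G(t)=G(0)-tE$, $0\le t\le1$, is a compact subset of $\mathcal K^\circ$. So for a large integer $n$ and all such $t$,
$$G(t)-\frac1n\sum_sa_sa_s^T\in\mathcal K .$$
Step 1, with the vectors $a_s/\sqrt n$, takes $G(t)$ to $G(t+1/n)$. After $n$ layers we reach $G(1)\succeq G_v$. A last layer then maps the tuple to the non-negative vectors $v_i$. ∎

**Lemma C.2.** *Let $p_i$ be finitely many distinct points of $\mathcal X$, and let $v_i$ be non-negative vectors with $\|v_i-v_j\|<\|p_i-p_j\|$ for $i\ne j$. In setting (b), suppose also that all $v_i$ have the same norm $D'<D$. Then some composition of ReLU layers of spectral norm one maps every $p_i$ to $v_i$. It has a bias only in the first layer in setting (a), and no bias in setting (b).*

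*Proof.* When the diagonal of $\Delta$ is positive,
$$2\sqrt{\Delta_{ii}\Delta_{jj}}-2\Delta_{ij}=\|p_i-p_j\|^2-\|v_i-v_j\|^2-\big(\sqrt{\Delta_{ii}}-\sqrt{\Delta_{jj}}\big)^2.$$
In (b), every $\Delta_{ii}$ equals $D^2-D'^2$, so (12) holds. Distinct non-negative vectors of equal norm are non-proportional, and Lemma C.1 applies.

In (a), begin with the layer $x\mapsto\rho(x+c,R)$, where the vector $c$ makes all $p_i+c$ non-negative and $R>0$. The images of the $p_i$ are non-proportional and have the same pairwise distances. For these images $\Delta_{ii}=R^2+O(1)$, so the last square above tends to zero as $R\to\infty$. Lemma C.1 applies for large $R$. ∎

For a unit vector $w$, we call the matrix with rows $w^T/\sqrt2$ and $-w^T/\sqrt2$ the *output layer $w$*. It has norm one. On input $z$ its score is $|\langle w,z\rangle|$, and it predicts class 1 if $\langle w,z\rangle>0$ and class 2 if $\langle w,z\rangle<0$. In the networks below, all matrices have norm one before pruning.

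**The pruning term.** Let $K=\min\{\mathcal P(\mathcal X,r)-1,\,m\}$, and choose $p_0,\dots,p_K\in\mathcal X$ with pairwise distances greater than $r$. Give mass $1/(2m)$ to each of $p_1,\dots,p_K$ and the remaining mass to $p_0$. All labels are 1. Call a point *seen* if it occurs in the training set. The expected unseen mass is at least
$$\frac K{2m}\Big(1-\frac1{2m}\Big)^m\ge\frac K{4m}.$$
To prove (6), it suffices to make $g_1$ correct at every $p_i$ and $g_2$ correct exactly at the seen points.

*Setting (a).* Choose $r'>r$ smaller than all distances between the $p_i$. Since $\epsilon+\kappa r'>\gamma$, there are $\beta\in(0,\pi/2)$ and $\gamma'$ with
$$\gamma<\gamma'<(\epsilon+\kappa r')\cos\beta .$$
Use Lemma C.2 to map $p_i$ to $(\gamma'/\sin\beta,\ \psi_i)$. Here $\psi_i=\epsilon/\kappa$ for seen points and $\psi_i=\epsilon/\kappa+r'$ for unseen points.

Add a hidden layer with unpruned matrix $\mathrm{diag}(1,0)$ and pruned matrix $\mathrm{diag}(1,\kappa)$. Then add the output layer $w=(\sin\beta,-\cos\beta)$. Lemma 2.2 realizes this pruning by hard thresholding.

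The norm ratio is $\kappa$, and the layer error is $\epsilon$ on every training sample. Before pruning, $\langle w,z\rangle=\gamma'>\gamma$ at every $p_i$. After pruning,
$$\langle w,z\rangle=\gamma'-\kappa\psi_i\cos\beta,\tag{14}$$
which is positive at seen points and negative at unseen points.

*Setting (b).* The angles between the $p_i$ exceed $\Gamma-\Theta$. Choose $\varphi\in(\Gamma-\Theta,\Gamma)$ smaller than all these angles, with $\varphi+\Theta<\pi/2$. Then choose $\Gamma'\in(\Gamma,\varphi+\Theta)$, and $D'<D$ with $D'\sin\Gamma'>\gamma$. Use Lemma C.2 to map seen points to $D'(1,0)$ and unseen points to $D'(\cos\varphi,\sin\varphi)$.

Add $L'$ hidden layers. The $i$-th has unpruned matrix $I_2$. Its pruned matrix is $\cos\beta_i$ times the counterclockwise rotation by $\beta_i=\arcsin\eta_i$. The difference of these two matrices is $\sin\beta_i$ times a rotation, so it has norm $\eta_i$. Finish with the output layer $w=(\sin\Gamma',-\cos\Gamma')$, and apply Lemma 2.2.

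The activations in these layers have polar angles in $[0,\pi/2)$, so the rectifier does not alter them. If $z$ has polar angle $\alpha$, then $\langle w,z\rangle=\|z\|\sin(\Gamma'-\alpha)$. Before pruning, the angles are $0$ and $\varphi$, both below $\Gamma'$, and the training score is $D'\sin\Gamma'>\gamma$. After pruning, the angle is $\Theta<\Gamma'$ at seen points and $\varphi+\Theta>\Gamma'$ at unseen points. This proves (6) in both settings.

**The noise term.** Let $q=\min\{\mathcal P(\mathcal X,2\gamma),\,m\}$. Choose $p_1,\dots,p_q\in\mathcal X$ and $\gamma'>\gamma$ such that all pairwise distances exceed $2\gamma'$. Let the input be uniform on these points, and let the label be an independent fair coin.

Use Lemma C.2 to map $p_i$ to $\sqrt2\gamma'(1,0)$ or $\sqrt2\gamma'(0,1)$, according to a majority label among its training samples. Take $I_2$ as the last layer, so that the score is $\gamma'$. In setting (b) with $q\ge2$, distances in $\mathcal X$ are at most $\sqrt2D$, so $\sqrt2\gamma'<D$ as the lemma requires. In setting (b) with $q=1$, use instead the single output layer $\pm p_1/D$, whose score is $D>\gamma$. Choose the threshold below all nonzero weight magnitudes, so that $g_2=g_1$.

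Let $Z_i$ be the number of training samples at $p_i$ with label 1 minus the number with label 2. The test error is $1/2$, and the training error is $\frac12-\frac1{2m}\sum_i|Z_i|$. With $\sigma=m/q\ge1$, we have $\mathbb EZ_i^2=\sigma$ and $\mathbb EZ_i^4\le\sigma+3\sigma^2\le4\sigma^2$. Hölder's inequality gives
$$\mathbb E|Z_i|\ge\frac{(\mathbb EZ_i^2)^{3/2}}{(\mathbb EZ_i^4)^{1/2}}\ge\frac{\sqrt\sigma}2 .$$
Therefore $\mathbb E\,\mathrm{GE}(g_2)\ge\frac14\sqrt{q/m}$.

Since $1/m\le\sqrt{q/m}$, the minimum in (5) is at most
$$2\sqrt{q/m}+K/m\le3\max\{\sqrt{q/m},\,K/m\}.$$
The better of the two constructions thus gives (5).

**The exceptional samples.** Take two points of $\mathcal X$ more than $2r$ apart. Every point of $\mathcal X$ is farther than $r$ from at least one of them. As $\mathcal X$ is infinite, one of the two, say $p_0$, has $2m$ distinct points $p_1,\dots,p_{2m}$ at distance greater than some $r'>r$. Spread mass $b/(2m)$ evenly over these $2m$ points and put the rest on $p_0$. All labels are 1.

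Use the network of setting (a) with new values of $\psi_i$. Let $\psi^*\in(\epsilon/\kappa,\ \epsilon/\kappa+r')$ be the value at which (14) vanishes. Put $\psi_0=\epsilon/\kappa$. For $i\ge1$, put $\psi_i=\psi^*-\tau$ if $p_i$ is seen and $\psi_i=\psi^*+\tau$ otherwise. Lemma C.2 applies for small $\tau>0$.

By Markov's inequality, with probability at least $1/2$ at most $b$ training inputs differ from $p_0$. On this event the hypotheses hold and the training error is zero. At least $m$ of the $2m$ points are unseen, so the test error is at least $b/(4m)$. Off this event, use $\psi_i=\epsilon/\kappa$ for all $i$. Hence $\mathbb E\,\mathrm{GE}(g_2)\ge b/(8m)$, which completes the proof of Theorem 4.1. ∎

**Proof of Corollary 4.3.** For $0<s\le2$, the number $\mathcal P([0,1]^k,s)$ equals $s^{-k}$ up to factors depending on $k$. The upper bound follows from Theorem 3.1 and Proposition 2.1, with $\kappa=(1+\sqrt n)/2$.

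For the lower bound, choose $\nu=2^j-1$ with $2^j\le n<2^{j+1}$. Then $\kappa_\nu\ge\max\{1,\,0.3\sqrt n\}$. Repeat the construction for the pruning term in setting (a) with $\kappa=\kappa_\nu$, replacing the use of Lemma 2.2 as follows. Map $p_i$ to $(\gamma'/\sin\beta,\ \psi_iu_\nu)$. Threshold the layer $1\oplus V$, with $V$ and $t<1$ from the proof of Proposition 2.1. Use the output layer $(\sin\beta,\,-\cos\beta\,u_\nu)$.

The thresholded layer has $2^j\le n$ rows and columns, and the scores and layer errors are the same as before. The construction for the noise term removes no weights, so it applies unchanged. Combining the two as in (5) proves the corollary. ∎
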